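# Sharp Online Generalized Linear Regression under Finite Variance and Its Application to Heteroscedastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online generalized linear regression with adversarial features and stochastic label noise. Zhao, Zhou, He and Gu (2022) proved an $O(\sigma^2(d\log T+\log(1/\delta)))$ regret bound for $\sigma$-sub-Gaussian noise, where $d$ is the dimension, $T$ the horizon and $\delta$ the failure probability. We strengthen this result in two ways.

Under their noise condition, we determine the minimax high-probability regret up to absolute constants, jointly in all parameters. Its dependence on the confidence level is $\sqrt{\log(1/\delta)}$.

We then remove the tail condition. If the noise only has conditional variance at most $\sigma^2$, a one-pass algorithm that does not know $\delta$ has cumulative excess risk $O(\sigma^2d\log T+(1+\sigma^2)\log(1/\delta))$. Earlier finite-variance confidence bounds for adaptive features contain the product of $d\log T$ and $\log(T/\delta)$.

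Both results attain the exact leading constant. As an application, we remove a factor $\sqrt{\log T}$ from the variance-aware regret of heavy-tailed linear bandits.

## 1 Introduction

In online regression a learner repeatedly receives a feature vector, predicts its label and then sees the label. In the stochastic version, the features $x_t$ are arbitrary and the labels are $y_t=\phi(x_t^\top\mu^*)+\epsilon_t$. Here $\|x_t\|_2\le A$, $\|\mu^*\|_2\le B$, and the link satisfies $\kappa\le\phi'\le K$. We write $D=AB$.

For i.i.d. $\sigma$-sub-Gaussian noise, the main theorem of Zhao et al. (2022) states that, with probability $1-2\delta$, follow-the-regularized-leader (FTRL) has regret at most
$$
\frac{34\sigma^2d}{\kappa}\log\Big(1+\frac{\kappa^2T}{4dK^2}\Big)+\frac{8K^2D^2}{\kappa}+\Big(\frac4\kappa+\frac{6\kappa}{K^2}\Big)\sigma^2\log\frac1\delta. \tag{1.1}
$$
They also show that the order $\sigma^2d\log(T/d)$ is necessary for the identity link and large $T$. This leaves open the leading constant, the effect of the link, moderate horizons and the confidence level. *What is the minimax regret as a function of all the parameters?*

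A second question concerns the tails. For noise of variance $\sigma^2$, the same paper needs a bound $|\epsilon_t|\le R$ and pays $R^2\log(1/\delta)$. Huber-type estimators need no such bound, but their squared confidence radius is of order $\sigma^2d\log T\cdot\log(T/\delta)$ (Li and Sun, 2023; Wang et al., 2025; Zheng et al., 2026). *Is a bound on the variance enough to keep the dimension and the confidence level in separate terms, as in (1.1)?*

### 1.1 Our Contributions

Define
$$
\mathcal C_T=KD^2+\frac{\sigma^2d}{\kappa}\log\Big(1+\frac{\kappa D\sqrt T}{\sigma d}\Big). \tag{1.2}
$$

- For sub-Gaussian noise, the minimax $(1-\delta)$-quantile of the regret is $\Theta\big(\mathcal C_T+\sigma D\sqrt{\log(1/\delta)}\big)$ whenever $\delta<1/64$ and $T\ge(144\sigma/(KD))^2$. Our upper bound improves each term of (1.1). See Theorem 4.1, Corollary 4.2 and Theorem 5.1.
- Our main result, Theorem 4.4, assumes only finite conditional variance. It bounds the pseudo-regret, that is, the cumulative excess risk, by $O\big(\mathcal C_T+(\sigma^2/\kappa+KD^2)\log(4/\delta)\big)$. The new ingredient is a clipping threshold governed by a matrix budget. For the realized regret, we show that no learner achieves logarithmic dependence on $1/\delta$ under this assumption.
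- In both settings the optimal growth as $T\to\infty$ is $(1+o(1))\frac{\sigma^2d}{2\kappa}\log T$.
- For heteroscedastic generalized linear bandits with finite variances $\sigma_t^2$, we obtain leading term $O\big(\frac K\kappa d\log T\sqrt{\sum_t\sigma_t^2}\big)$ with probability $1-1/T$.

**Notation.** We write $\|x\|_V^2=x^\top Vx$ and $(x)_+=\max\{x,0\}$. The projection of $x$ onto $[-c,c]$ is $\operatorname{clip}(x,c)$, and $\mathbf e_i$ is the $i$-th basis vector. In formal statements, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants. For a regularization parameter $\lambda>0$ and $\delta\in(0,1)$, we set
$$
\Gamma_T=d\log\Big(1+\frac{\kappa TA^2}{d\lambda}\Big),\qquad L=\log\frac4\delta .
$$

## 2 Related Work

**Stochastic online regression.** Logarithmic regret for bounded adversarial labels is due to Vovk (2001) and Azoury and Warmuth (2001). Ouhamma et al. (2021) treated unbounded sub-Gaussian noise, with quadratic dependence on $d$. Zhao et al. (2022), the work closest to ours, made that dependence linear. For the identity link and regular designs, the asymptotic constant is classical (Rissanen, 1984; Wei, 1987).

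Our base update is the online Newton step (Hazan et al., 2007), in the form used for generalized linear models by Jun et al. (2017). Theorem 4.1 is a short refinement of that analysis. Jun and Kim (2024) use a related regret identity for ridge regression.

**Heavy-tailed estimation.** Bernstein-type self-normalized inequalities (Ziemann, 2024; Akhavan et al., 2025) concern light-tailed noise. For streaming estimation from i.i.d. data with finite variance and $O(d)$ memory, Das et al. (2024) obtain the dependence $d+\sqrt d\log(1/\delta)$ by gradient clipping. In batch mean estimation, additive dependence follows from controlling the covariance of the retained sample (see Diakonikolas et al., 2020).

We borrow that principle and enforce it online with a matrix barrier, in the spirit of spectral sparsification (Batson et al., 2012; Cohen et al., 2016). To our knowledge, the resulting clipping rule and its additive guarantee for adaptive features are new.

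**Heteroscedastic bandits.** Zhou and Gu (2022) weight observations by both variance and uncertainty, a device we reuse. Li and Sun (2023) and Huang et al. (2023) handle heavy tails by adaptive Huber regression. Wang et al. (2025) give a one-pass version, which Zheng et al. (2026) extend to generalized linear rewards. For self-concordant links, Kim et al. (2026) and Zheng et al. (2026) improve the dependence on $\kappa$. We do not assume self-concordance, and our bandit improvement concerns the logarithmic factors.

## 3 Preliminaries

### 3.1 Problem Setup

**Stochastic online regression.** Fix $\mu^*\in\mathbb R^d$ with $\|\mu^*\|_2\le B$. In round $t$ the environment chooses $x_t$ with $\|x_t\|_2\le A$, possibly depending on the past. The learner chooses $\hat\mu_t$ and predicts $\phi(\hat z_t)$, where $\hat z_t=x_t^\top\hat\mu_t$. It then observes $y_t=\phi(z_t^*)+\epsilon_t$, where $z_t^*=x_t^\top\mu^*$.

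**Assumption 3.1.** The link $\phi$ is known and differentiable, and $0<\kappa\le\phi'\le K$ on $[-D,D]$.

**Assumptions on noise.** Let $\mathbb E_t$ be the expectation conditional on everything determined before $y_t$ is drawn. We call such quantities predictable. Throughout, $\sigma>0$.

**Condition 3.2 (Sub-Gaussian noise).** $\mathbb E_te^{s\epsilon_t}\le e^{s^2\sigma^2/2}$ for all $t$ and all $s\in\mathbb R$.

**Condition 3.3 (Bernstein's condition).** $\mathbb E_t\epsilon_t=0$, $\mathbb E_t\epsilon_t^2\le\sigma^2$ and $|\epsilon_t|\le R$ for all $t$.

**Condition 3.4 (Finite variance).** $\mathbb E_t\epsilon_t=0$ and $\mathbb E_t\epsilon_t^2\le\sigma^2$ for all $t$.

The first two are the conditions of Zhao et al. (2022), without independence. Each implies the third.

**Loss and regret.** As in that paper, the loss and the stochastic regret are
$$
\ell_t(\mu)=-y_tx_t^\top\mu+\int_0^{x_t^\top\mu}\phi(z)\,dz,\qquad \mathcal R(T)=\sum_{t=1}^T\big[\ell_t(\hat\mu_t)-\ell_t(\mu^*)\big].
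$$

### 3.2 Comparison between Stochastic Regret and Pseudo-Regret

Put $\Delta_t=\hat z_t-z_t^*$ and $m_t=\phi(\hat z_t)-\phi(z_t^*)$. The pseudo-regret is $\bar{\mathcal R}(T)=\sum_{t\le T}b_t$, where
$$
b_t=\mathbb E_t[\ell_t(\hat\mu_t)-\ell_t(\mu^*)]=\int_{z_t^*}^{\hat z_t}\big(\phi(z)-\phi(z_t^*)\big)dz\ \ge\ \frac\kappa2\Delta_t^2. \tag{3.1}
$$
For the identity link it is half the cumulative squared prediction error. The two regrets differ by a martingale:
$$
\mathcal R(T)=\bar{\mathcal R}(T)-\sum_{t\le T}\epsilon_t\Delta_t. \tag{3.2}
$$

The noise $\epsilon_t$ enters $\mathcal R$ before the learner can react to it. Under Condition 3.4 this forces a term of order $\delta^{-1/2}$ on every learner (Theorem 5.1(d)). We therefore state our finite-variance result for $\bar{\mathcal R}$.

Such a result transfers to $\mathcal R$ with this power of $\delta$. If $\bar{\mathcal R}(T)\le\mathcal B$ with probability $1-\delta$, then
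$$
\mathcal R(T)\le\mathcal B+\sigma\sqrt{2\mathcal B/(\kappa\delta)}
$$
with probability $1-2\delta$. To see this, apply Chebyshev's inequality to $\sum_t\epsilon_t\Delta_t\mathbb 1\{\bar{\mathcal R}(t)\le\mathcal B\}$, whose variance is at most $2\sigma^2\mathcal B/\kappa$ by (3.1).

## 4 Sharp Stochastic Online Generalized Linear Regression

Algorithm 1 takes an online Newton step along a clipped residual. Residuals of size at most $G$ pass unchanged. The accepted excess $o_t$ over $G$ is charged to a budget matrix $M_t$, which is replenished in every round.

A large residual drains the budget in its own direction and so lowers later thresholds in that direction. Many large residuals can be accepted, but they cannot all push the estimate the same way.

> **Algorithm 1: Online Newton Step with Budgeted Clipping**
>
> **Input:** $\gamma\in(0,1/2]$, $\lambda>0$, $\sigma>0$, $G\in(0,\infty]$.
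>
> **Initialize:** $\alpha=(1-\gamma)\kappa$, $\hat\mu_1=0$, $V_0=\lambda I_d$, $M_0=\lambda I_{d+1}$.
>
> **For** $t=1,2,\dots$:
> 1. Observe $x_t$ and predict $\phi(\hat z_t)$, where $\hat z_t=x_t^\top\hat\mu_t$.
> 2. Set $V_t=V_{t-1}+\alpha x_tx_t^\top$, $\ u_t=\sqrt\alpha\,(x_t,\hat z_t/B)\in\mathbb R^{d+1}$ and $N_t=M_{t-1}+u_tu_t^\top$.
> 3. Set $q_t=u_t^\top N_t^{-1}u_t$ and $\tau_t=\sigma/(\gamma\sqrt{2q_t})$.
> 4. Observe $y_t$. Set $g_t=\operatorname{clip}(y_t-\phi(\hat z_t),\,G+\tau_t)$ and $o_t=(|g_t|-G)_+$.
> 5. Set $M_t=N_t-(\gamma o_t/\sigma)^2u_tu_t^\top$.
> 6. Set $\hat\mu_{t+1}=\arg\min_{\|\mu\|_2\le B}\|\mu-\hat\mu_t-g_tV_t^{-1}x_t\|_{V_t}$.

If $q_t=0$, then $x_t=0$ and the round changes nothing; we set $\tau_t=\infty$. If $G=\infty$, nothing is clipped, and neither $\sigma$ nor $M_t$ is needed.

A round costs $O(d^2)$ operations and one projection. In this section one may instead project onto the slab $\{\mu:|x_{t+1}^\top\mu|\le D\}$ once $x_{t+1}$ arrives. That projection costs $O(d^2)$ and leaves the proofs unchanged.

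### 4.1 Regret Upper Bound

**Theorem 4.1 (Light-tailed noise).** Let $\gamma\in(0,1/2]$, $\lambda\ge KA^2/\gamma^2$ and $G=\infty$. Put $\nu=\sigma$ under Condition 3.2 and $\nu=R$ under Condition 3.3. With probability at least $1-\delta$, for all $T\ge1$,
$$
\mathcal R(T)\le\frac{\sigma^2\Gamma_T}{2(1-\gamma)^3\kappa}+\frac{\lambda B^2}{2}+\frac{\nu^2A^2}{\gamma(1-\gamma)\lambda}\log\frac1\delta .
$$

For a given horizon, let $\lambda_T=B^{-2}\big(36KD^2+\min\{\sigma^2d/\kappa,\ \sigma D\sqrt T\}\big)$.

**Corollary 4.2.** With $\gamma=1/2$ and $\lambda=\lambda_T+(\nu A/B)\sqrt{\log(1/\delta)}$, with probability at least $1-\delta$,
$$
\mathcal R(T)\le26\,\mathcal C_T+5\nu D\sqrt{\log(1/\delta)} .
$$

**Remark 4.3.** With $\gamma=1/2$ and $\lambda=4A^2K^2/\kappa$, Theorem 4.1 gives
$$
\frac{4\sigma^2d}{\kappa}\log\Big(1+\frac{\kappa^2T}{4dK^2}\Big)+\frac{2K^2D^2}{\kappa}+\frac{\kappa\nu^2}{K^2}\log\frac1\delta .
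$$
Each term is smaller than its counterpart in (1.1) and in the Bernstein version of (1.1). Corollary 4.2 also improves the orders. It saves a factor $K/\kappa$ in the second term, stays bounded as $\kappa\to0$ or $d\to\infty$, and replaces $\log(1/\delta)$ by its square root. Unlike FTRL, our algorithm uses $B$, and the tuning in the corollary also uses $\sigma$, $\nu$, $T$ and $\delta$.

### 4.2 Extension to Finite Variance

For $H>0$ define
$$
\Lambda_H=\frac{KH^2}{\log(1+\kappa KH^2/\sigma^2)},\qquad\text{so that}\qquad\frac{\sigma^2}{\kappa}\le\Lambda_H\le\frac{\sigma^2}{\kappa}+\frac{KH^2}{2}. \tag{4.1}
$$
The inequalities follow from $2x/(2+x)\le\log(1+x)\le x$.

**Theorem 4.4 (Finite-variance noise).** Assume Condition 3.4. Let $\gamma\in(0,1/6]$, $\lambda\ge KA^2/\gamma^2$ and $G=2KD$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge1$,
$$
\bar{\mathcal R}(T)+\frac12\|\hat\mu_{T+1}-\mu^*\|_{V_T}^2\le(1+16\gamma)\frac{\sigma^2\Gamma_T}{2\kappa}+\frac76\lambda B^2+\frac{32}{\gamma^3}\Big(\Lambda_D+\frac{K^2A^2D^2}{\lambda}\Big)\log\frac4\delta .
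$$

**Corollary 4.5.** Take $\gamma=1/6$. Each of the following holds with probability at least $1-\delta$.

(a) If $\lambda=\lambda_T$, then $\bar{\mathcal R}(T)=O\big(\mathcal C_T+(\sigma^2/\kappa+KD^2)L\big)$.

(b) If $\lambda=\lambda_T+KA^2\sqrt L$, then $\bar{\mathcal R}(T)=O\big(\mathcal C_T+\Lambda_DL+KD^2\sqrt L\big)$.

**Remark 4.6.** The algorithm in Theorem 4.4 needs neither $T$ nor $\delta$. Its confidence ellipsoid has the additive form that Abbasi-Yadkori et al. (2011) obtained for sub-Gaussian noise.

FTRL has no such guarantee. Take the identity link, $d=1$, $x_t=1$, $\mu^*=0$ and the regularizer of Zhao et al. (2022). The second prediction of FTRL is then $\epsilon_1/9$, so its pseudo-regret can be of order $\sigma^2/\delta$ with probability $\delta$.

Finally, let $T\to\infty$ with the other parameters fixed, and take $\gamma=(\log T)^{-1/4}$ and $\lambda=KA^2/\gamma^2$. Theorems 4.1 and 4.4 then both give $(1+o(1))\frac{\sigma^2d}{2\kappa}\log T$.

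### 4.3 Proof Outline of Theorem 4.4

We work in a slightly more general setting, which Section 6 needs. The link may be a predictable function $\phi_t$ with $\kappa\le\phi_t'\le K$ between $z_t^*$ and $\hat z_t$, and $\lambda>0$ is arbitrary. Write
$$
v_t=x_t^\top V_t^{-1}x_t,\qquad\Phi_t=\|\hat\mu_{t+1}-\mu^*\|_{V_t}^2,\qquad\tilde\epsilon_t=g_t+m_t .
$$
Thus $\tilde\epsilon_t$ is the noise that remains after clipping. Sums without limits run over $t\le T$. The four lemmas below are proved in Appendix A.

#### 4.3.1 Regret decomposition

**Lemma 4.7.** If $v_t\le\gamma^2/K$ for all $t\le T$, then for every label sequence,
$$
\bar{\mathcal R}(T)+\frac12\Phi_T\le\frac{\lambda B^2}{2}+\sum\Delta_t\tilde\epsilon_t+\frac1{2(1-\gamma)}\sum v_t\tilde\epsilon_t^2 .
$$

For the rest of this section assume Condition 3.4 and $\gamma\le1/6$. Fix constants $H>0$ and $\bar v\le\gamma^2/K$, and take $G=KH$. Call round $t$ *regular* if $|\Delta_t|\le H$ and $v_t\le\bar v$. Call $T$ a *regular horizon* if rounds $1,\dots,T$ are all regular.

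#### 4.3.2 Properties of the budget

The last coordinate of $u_t$ makes $\Delta_t$ a fixed linear function of $u_t$. Positivity of $M_T$ therefore controls $\sum o_t^2\Delta_t^2$ on every sample path, although the learner never sees $\Delta_t$. The determinant of $M_T$ shows that the thresholds are rarely small.

**Lemma 4.8.** (i) For all $t$ we have $M_t\succ0$ and $\alpha v_t\le q_t$. For all $T$,
$$
\sum o_t^2\Delta_t^2\le\frac{2\sigma^2}{\gamma^2\alpha}\big(\lambda B^2+\bar{\mathcal R}(T)\big).
$$
(ii) With probability at least $1-\delta/4$, every regular horizon satisfies $\sum q_t\le4\Gamma_T+2L$.

#### 4.3.3 Bounding the noise terms

Part (i) replaces the bound on individual increments that Freedman's inequality would require. This is the step that avoids the product of $\Gamma_T$ and $L$. Part (ii) controls the bias caused by clipping.

**Lemma 4.9.** With probability at least $1-3\delta/4$, every regular horizon satisfies
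$$
\sum\Delta_t\tilde\epsilon_t\le3\gamma\bar{\mathcal R}(T)+\frac\gamma2\lambda B^2+\frac{\gamma\sigma^2\Gamma_T}{4\kappa}+\frac3{\gamma^3}\Lambda_HL .
$$

**Lemma 4.10.** With probability at least $1-\delta/4$, every regular horizon satisfies
$$
\frac1{2(1-\gamma)}\sum v_t\tilde\epsilon_t^2\le\frac{\sigma^2\Gamma_T}{2(1-\gamma)^3\kappa}+\frac1{\gamma^3}\big(\Lambda_H+\bar vK^2H^2\big)L .
$$

**Combining the estimates.** Insert Lemmas 4.9 and 4.10 into Lemma 4.7, move $3\gamma\bar{\mathcal R}(T)$ to the left, and divide by $1-3\gamma\ge1/2$. For $\gamma\le1/6$ we have $(1-\gamma)^{-3}+\gamma/2\le1+5\gamma$ and $(1+5\gamma)/(1-3\gamma)\le1+16\gamma$. Hence, with probability at least $1-\delta$, every regular horizon satisfies
$$
\bar{\mathcal R}(T)+\frac12\Phi_T\le(1+16\gamma)\frac{\sigma^2\Gamma_T}{2\kappa}+\frac76\lambda B^2+\frac8{\gamma^3}\big(\Lambda_H+\bar vK^2H^2\big)L. \tag{4.2}
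$$
In Theorem 4.4 all rounds are regular with $H=2D$ and $\bar v=A^2/\lambda$. Since $\Lambda_{2D}\le4\Lambda_D$, the theorem follows. ∎

## 5 Lower Bound

The learner in this section may be randomized and may know the link, the horizon, $\delta$ and all parameter bounds.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $\delta<1/64$ and $T\ge(144\sigma/(KD))^2$. For every learner, each statement below holds on some instance with fixed features, i.i.d. noise and link $\phi(z)=az$, where $a\in[\kappa,K]$.

(a) The noise is $\mathcal N(0,\sigma^2)$, and with probability greater than $\delta$,
$$
\mathcal R(T)\ge c\big(\mathcal C_T+\sigma D\sqrt{\log(1/\delta)}\big).
$$

(b) Suppose also that $T\ge\log(1/\delta)/\log(1+\kappa^2D^2/\sigma^2)$. The noise satisfies Condition 3.4, and with probability greater than $\delta$,
$$
\bar{\mathcal R}(T)\ge c\Big[\mathcal C_T+\Big(\frac{\sigma^2}\kappa+\frac{KD^2}{\log(1+K^2D^2/\sigma^2)}\Big)\log\frac1\delta\Big].
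$$

(c) The noise is $\mathcal N(0,\sigma^2)$, and with probability at least $1/4$, both regrets are at least $(1-o(1))\frac{\sigma^2d}{2\kappa}\log T$ as $T\to\infty$.

(d) The noise satisfies Condition 3.4, and with probability greater than $\delta$, $\mathcal R(T)\ge\sigma D/\sqrt{8\delta}$.

Step 2 below adapts the coding argument of Rissanen (1984). Step 3 uses a two-point family of the kind in Devroye et al. (2016).

*Proof.* A sum of boundedly many nonnegative terms is comparable to its largest term, so it suffices to force each term separately. Rounds with $x_t=0$ contribute to neither regret.

*Step 1: one round.* Take $a=K$, $x_1=A\mathbf e_1$, $x_t=0$ for $t>1$, and $\mu^*=\pm B\mathbf e_1$. The law of $\hat z_1$ does not depend on the sign. For one sign, therefore, $|\Delta_1|\ge D$ with probability at least $1/2$. On this event $\bar{\mathcal R}(T)\ge KD^2/2$, while $\mathcal R(T)=\bar{\mathcal R}(T)-\epsilon_1\Delta_1$.

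For a standard normal $Z$, Cauchy–Schwarz gives
$$
\tfrac12=\mathbb E\big[\mathbb 1\{Z\ge u\}e^{uZ-u^2/2}\big]\le\sqrt{\mathbb P(Z\ge u)\,e^{u^2}} .
$$
Take $u=\sqrt{\log(1/\delta)/2}$. With Gaussian noise, $\mathcal R(T)\ge KD^2/2+\sigma Du$ with probability at least $\sqrt\delta/8>\delta$.

For (d), let the noise equal each of $\pm\sigma/\sqrt{8\delta}$ with probability $4\delta$, and zero otherwise. The stated bound then holds with probability at least $2\delta$.

*Step 2: the logarithmic term.* Take Gaussian noise, a slope $a$ and an integer $1\le k\le\min\{d,T\}$. Put $s=aD\sqrt T/\sigma$ and $n=\lfloor T/k\rfloor\ge T/(2k)$. Present each of $A\mathbf e_1,\dots,A\mathbf e_k$ exactly $n$ times, and present $0$ otherwise. Draw $w$ uniformly from the ball of radius $D$ in $\mathbb R^k$, and set $\mu^*=(w/A,0)$.

Condition on the learner's random seed. Let $p_w$ be the density of the labels. Let $\hat p$ be the density under which $y_t\sim\mathcal N(a\hat z_t,\sigma^2)$ given the past. Completing the square in $\ell_t$ gives
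$$
\mathcal R(T)=\frac{\sigma^2}a\log\frac{p_w(y)}{\hat p(y)} .
$$

Let $\bar w_i$ be the average label of $A\mathbf e_i$ divided by $a$, and let $\varrho=2(\sigma/a)\sqrt{k/n}\le3kD/s$. Markov's inequality applied to $\|\bar w-w\|_2^2$ gives $\mathbb P(\|\bar w-w\|_2>\varrho)\le1/4$. For $r=k\log(s/(12k))$, integrating first over $w$ gives
$$
\mathbb P\Big(\mathcal R(T)\le\frac{\sigma^2r}a,\ \|\bar w-w\|_2\le\varrho\Big)\le e^r\int\hat p(y)\Big(\frac\varrho D\Big)^kdy\le4^{-k}.
$$
So for some fixed $w$, $\mathcal R(T)\ge\sigma^2r/a$ with probability at least $1/2$.

For $\zeta>0$, apply Lemma C.1 to $X_t=-\zeta a\epsilon_t\Delta_t/\sigma^2$. By (3.2), with probability at least $3/4$,
$$
\mathcal R(T)\le(1+\zeta)\bar{\mathcal R}(T)+\frac{\sigma^2\log4}{\zeta a}.
$$
Thus, with probability at least $1/4$,
$$
\mathcal R(T)\ge\frac{\sigma^2k}a\log\frac s{12k},\qquad\bar{\mathcal R}(T)\ge\frac{\sigma^2}{(1+\zeta)a}\Big(k\log\frac s{12k}-\frac{\log4}\zeta\Big). \tag{5.1}
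$$
Taking $a=\kappa$, $k=d$ and $\zeta=(\log T)^{-1/2}$ proves (c).

Now take $a=\max\{\kappa,144\sigma/(D\sqrt T)\}\le K$, so that $s\ge144$. Take $k=\min\{d,T,\lfloor s/144\rfloor\}$ and $\zeta=1$. Both bounds in (5.1) are at least $W=\frac{\sigma^2k}{2a}\log\frac s{48k}$. Let $F$ be the second term of (1.2), and note that $F\le\sigma D\sqrt T=\sigma^2s/a$.

If $k=\lfloor s/144\rfloor$, then $k\ge s/288$ and $W\ge F/576$. Otherwise $s>144$, so $a=\kappa$, and two cases remain.

- If $k=d$, then $W\ge F/10$, because $\log(x/48)\ge\frac15\log(1+x)$ for $x\ge144$.
- If $k=T$, then $T\le s/144$ gives $F\le\sigma D\sqrt T\le KD^2$, which Step 1 covers.

Together with Step 1, this proves (a) and forces the term $\mathcal C_T$ in (b).

*Step 3: the confidence terms in (b).* Take $a\in\{\kappa,K\}$, $x_t=A\mathbf e_1$ and $\mu^*=\pm B\mathbf e_1$. Put $p=(1+a^2D^2/\sigma^2)^{-1}$. Let $y_t=0$ with probability $p$, and $y_t=\pm(aD+\sigma^2/(aD))$ otherwise. The mean is $\pm aD$ and the variance is $\sigma^2$.

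Let $n=\lceil\log(1/(2\delta))/\log(1/p)\rceil\le T$. Under either sign, the first $n-1$ labels all vanish with probability $p^{n-1}>2\delta$. On this event the first $n$ predictions are the same function of the learner's seed under both signs.

Since $\frac a2[(\hat z_t-D)^2+(\hat z_t+D)^2]\ge aD^2$, one sign has $\bar{\mathcal R}(T)\ge naD^2/2$ with conditional probability at least $1/2$. Hence, with probability greater than $\delta$,
$$
\bar{\mathcal R}(T)\ge\frac{aD^2\log(1/\delta)}{4\log(1+a^2D^2/\sigma^2)} .
$$
The choice $a=K$ gives one confidence term. The choice $a=\kappa$, with $\log(1+x)\le x$, gives the other. ∎

**Remark 5.2 (Tightness).** Part (a) matches Corollary 4.2 under Condition 3.2, and part (c) matches Remark 4.6.

Part (b) matches Corollary 4.5 up to absolute constants when $\sigma^2\ge\kappa KD^2$ or when $\delta$ is a fixed constant. In general they differ by a factor $O(\log(e+KD/\sigma))$ at most, and only in the term $KD^2L$. For linear links ($K=\kappa$), the only unmatched term is
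$$
KD^2\sqrt L\le\Lambda_DL+KD^2\log(1+K^2D^2/\sigma^2).
$$
The remaining gap is then additive and independent of $d$, $T$ and $\delta$. We have not closed it.

## 6 Application to Heteroscedastic Bandits

### 6.1 Problem Setup

In round $t$ the agent receives a compact set $\mathcal D_t$ in the unit ball and chooses $\mathbf a_t\in\mathcal D_t$. It then observes a reward $r_t=\phi(\mathbf a_t^\top\mu^*)+\epsilon_t$ and a number $\sigma_t$ that was fixed before the noise was drawn. We assume $\|\mu^*\|_2\le1$, Assumption 3.1 with $D=1$, and
$$
\mathbb E_t\epsilon_t=0,\qquad\mathbb E_t\epsilon_t^2\le\sigma_t^2 .
$$
The rewards may be unbounded. With $\mathbf a_t^*$ an optimal action in $\mathcal D_t$, define
$$
\mathrm{Regret}(T)=\sum_{t\le T}\big[\phi(\mathbf a_t^{*\top}\mu^*)-\phi(\mathbf a_t^\top\mu^*)\big].
$$

### 6.2 The Proposed Algorithm

We combine Algorithm 1 with optimism and with weights of the type used by Zhou and Gu (2022). Set
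$$
\Gamma=d\log(1+T^2),\quad\lambda=\frac{\Gamma+L}\kappa,\quad\beta^2=7000\lambda,\quad\bar v=\frac1{7000KL},\quad H=\beta\sqrt{\bar v}.
$$

> **Algorithm 2: UCB with Budgeted Clipping**
>
> Initialize Algorithm 1 with $\gamma=1/6$, $\sigma=B=1$, $G=KH$ and the above $\lambda$.
>
> **For** $t=1,\dots,T$:
> 1. Play $\mathbf a_t\in\arg\max_{\mathbf a\in\mathcal D_t}\{\mathbf a^\top\hat\mu_t+\beta\|\mathbf a\|_{V_{t-1}^{-1}}\}$, and observe $r_t$ and $\sigma_t$.
> 2. Set $n_t=\|\mathbf a_t\|_{V_{t-1}^{-1}}$ and $\bar\sigma_t=\max\{\sigma_t,\ \kappa/\sqrt T,\ n_t/\sqrt{\bar v}\}$.
> 3. Run one round of Algorithm 1 with $x_t=\mathbf a_t/\bar\sigma_t$, $y_t=r_t/\bar\sigma_t$ and link $\phi_t(z)=\phi(\bar\sigma_tz)/\bar\sigma_t$.

### 6.3 Theoretical Results

**Theorem 6.1.** With probability at least $1-\delta$, Algorithm 2 satisfies
$$
\mathrm{Regret}(T)=O\Bigg(\frac K\kappa\sqrt{\Gamma(\Gamma+L)\sum_{t\le T}\sigma_t^2}+\frac{K^2}\kappa\Gamma L\Bigg).
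$$

**Remark 6.2.** Compared with Zhao et al. (2022), this drops the bound $R$ on the noise and replaces their $\sqrt{dT}$ term by one logarithmic in $T$. For linear rewards and $\delta=1/T$, the leading term is $d\log T\sqrt{\sum_t\sigma_t^2}$. The confidence radii of Li and Sun (2023) and Wang et al. (2025) give $d\log^{3/2}T\sqrt{\sum_t\sigma_t^2}$.

## 7 Conclusion and Future Work

We determined the minimax high-probability regret of online generalized linear regression with sub-Gaussian noise. We also showed that finite variance suffices for a pseudo-regret bound with the same leading constant and an additive $\log(1/\delta)$ term.

The low-noise gap in Remark 5.2 remains open. It would also be useful to know what is achievable without a known variance bound, and whether the budget extends to noise with fewer than two moments.

## Appendix A: Proofs from Section 4

We write $\phi$ for $\phi_t$. Since $\det V_{t-1}=(1-\alpha v_t)\det V_t$, the inequality $x\le-\log(1-x)$ and the AM–GM inequality for eigenvalues give
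$$
\alpha\sum v_t\le\log\det(V_T/\lambda)\le\Gamma_T. \tag{A.1}
$$

### A.1 Proof of Lemma 4.7

Projection in the norm $\|\cdot\|_{V_t}$ onto a convex set containing $\mu^*$ does not increase the distance to $\mu^*$. Expanding the square and using $g_t=\tilde\epsilon_t-m_t$ gives
$$
\tfrac12(\Phi_t-\Phi_{t-1})\le\tfrac\alpha2\Delta_t^2-m_t\Delta_t+\Delta_t\tilde\epsilon_t+\tfrac{v_t}2(\tilde\epsilon_t-m_t)^2. \tag{A.2}
$$

Write $m_t\Delta_t=b_t+b_t'$, where $b_t'=\int_{z_t^*}^{\hat z_t}(\phi(\hat z_t)-\phi(z))\,dz$. From $\phi'\ge\kappa$ we get $b_t'\ge\kappa\Delta_t^2/2$. From $\phi'\le K$ we get
$$
b_t'\ge\frac1K\int_{z_t^*}^{\hat z_t}(\phi(\hat z_t)-\phi(z))\phi'(z)\,dz=\frac{m_t^2}{2K}.
$$
Averaging these with weights $1-\gamma$ and $\gamma$ gives $b_t'\ge\frac\alpha2\Delta_t^2+\frac\gamma{2K}m_t^2$. Also,
$$
\frac{v_t}2(\tilde\epsilon_t-m_t)^2\le\frac{v_t\tilde\epsilon_t^2}{2(1-\gamma)}+\frac{v_tm_t^2}{2\gamma}\le\frac{v_t\tilde\epsilon_t^2}{2(1-\gamma)}+\frac{\gamma m_t^2}{2K}.
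$$
Substitute both bounds into (A.2), sum over $t$, and use $\Phi_0\le\lambda B^2$. ∎

### A.2 Proof of Theorem 4.1 and the Corollaries

Here $\tilde\epsilon_t=\epsilon_t$ and $v_t\le\bar v:=A^2/\lambda\le\gamma^2/K$. Lemma 4.7 and (3.2) give
$$
\mathcal R(T)\le\frac{\lambda B^2}2+\frac1{2(1-\gamma)}\sum v_t\epsilon_t^2 .
$$
By (A.1), it suffices to show that with probability at least $1-\delta$, for all $T$,
$$
\sum v_t\epsilon_t^2\le\frac{\sigma^2}{1-\gamma}\sum v_t+\frac{2\nu^2\bar v}\gamma\log\frac1\delta. \tag{A.3}
$$

Under Condition 3.3 this follows from Lemma C.2(i) with $J=\bar vR^2$. Under Condition 3.2, let $Z$ be an independent standard normal variable. For $0\le s\le\gamma$,
$$
\mathbb E_te^{s\epsilon_t^2/(2\sigma^2)}=\mathbb E_te^{\sqrt sZ\epsilon_t/\sigma}\le\mathbb Ee^{sZ^2/2}=(1-s)^{-1/2}\le e^{s/(2(1-\gamma))}.
$$
Lemma C.1 with $s=\gamma v_t/\bar v$ gives (A.3). This proves the theorem.

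For the corollaries, put $x=\kappa D\sqrt T/(\sigma d)$. Then $\lambda_TB^2=36KD^2+(\sigma^2d/\kappa)\min\{1,x\}$. Since $\min\{1,x\}\le2\log(1+x)$, we have $\lambda_TB^2\le36\,\mathcal C_T$.

Every $\lambda\ge\lambda_T$ satisfies $\lambda\ge36KA^2$ and $\kappa TA^2/(d\lambda)\le\max\{x,x^2\}$. The latter gives $\sigma^2\Gamma_T/\kappa\le2\,\mathcal C_T$. Substituting into Theorem 4.1 proves Corollary 4.2. Substituting into Theorem 4.4 and using (4.1) proves Corollary 4.5. ∎

### A.3 Splitting the Noise

Regularity of a round is predictable. Whenever we apply Appendix C below, we set the variables to zero on irregular rounds. This does not change any sum up to a regular horizon.

On a regular round, $|m_t|\le KH=G$. Define
$$
\xi_t=m_t+\operatorname{clip}(\epsilon_t-m_t,G),\qquad\chi_t=\epsilon_t-\xi_t,\qquad\tilde\chi_t=\operatorname{clip}(\chi_t,\tau_t).
$$
Then $\tilde\epsilon_t=\xi_t+\tilde\chi_t$ and $|\tilde\chi_t|=o_t$. The number $\xi_t$ is the projection of $\epsilon_t$ onto $[m_t-G,m_t+G]$, an interval containing zero. Hence $\xi_t$, $\chi_t$, $\tilde\chi_t$ and $\tilde\epsilon_t$ all lie between $0$ and $\epsilon_t$. It follows that
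$$
|\xi_t|\le2KH,\qquad\max\{\mathbb E_t\xi_t^2,\ \mathbb E_t\chi_t^2,\ \mathbb E_to_t^2,\ \mathbb E_t\tilde\epsilon_t^2\}\le\sigma^2. \tag{A.4}
$$

### A.4 Proof of Lemma 4.8

*Part (i).* Suppose $M_{t-1}\succ0$. Then $N_t\succ0$ and $\det M_{t-1}=(1-q_t)\det N_t$, so $q_t<1$. Put $\omega_t=(\gamma o_t/\sigma)^2q_t$. Since $o_t\le\tau_t$, we have $\omega_t\le1/2$. Cauchy–Schwarz gives $u_tu_t^\top\preceq q_tN_t$, so $M_t\succeq(1-\omega_t)N_t\succ0$. Moreover,
$$
\det M_t=(1-\omega_t)\det N_t=\frac{1-\omega_t}{1-q_t}\det M_{t-1}. \tag{A.5}
$$

Let $U_t=\lambda I+\sum_{i\le t}u_iu_i^\top$. Then $M_t\preceq N_t\preceq U_t$, and the upper left $d\times d$ block of $U_t$ is $V_t$. Therefore
$$
q_t\ge u_t^\top U_t^{-1}u_t=\max_w\{2w^\top u_t-w^\top U_tw\}\ge\alpha v_t ,
$$
where the last step restricts $w$ to have last coordinate zero.

Let $w^*=(-\mu^*,B)$. Then $u_t^\top w^*=\sqrt\alpha\,\Delta_t$ and $\|w^*\|_2^2\le2B^2$, so
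$$
0\le w^{*\top}M_Tw^*\le2\lambda B^2+\alpha\sum\Delta_t^2-\frac{\alpha\gamma^2}{\sigma^2}\sum o_t^2\Delta_t^2 .
$$
By (3.1), $\alpha\sum\Delta_t^2\le2\bar{\mathcal R}(T)$. This proves (i).

*Part (ii).* We have $\|u_t\|_2^2\le2\kappa A^2$ and $d+1\le2d$. Since $n\mapsto n\log(1+x/n)$ is increasing,
$$
\log\det(M_T/\lambda)\le\log\det(U_T/\lambda)\le(d+1)\log\Big(1+\frac{2\kappa TA^2}{(d+1)\lambda}\Big)\le2\Gamma_T .
$$
Taking logarithms in (A.5) and summing gives
$$
\sum q_t\le2\Gamma_T+\sum\log\frac1{1-\omega_t}.
$$

On a regular round, $\omega_t\le1/2$ and (A.4) give
$$
\mathbb E_t\frac1{1-\omega_t}\le1+2\,\mathbb E_t\omega_t\le e^{2\gamma^2q_t}.
$$
By Lemma C.1, with probability at least $1-\delta/4$, every regular horizon satisfies $\sum\log\frac1{1-\omega_t}\le2\gamma^2\sum q_t+L$. Since $2\gamma^2\le1/2$, rearranging proves (ii). ∎

### A.5 Proof of Lemma 4.9

Decompose
$$
\sum\Delta_t\tilde\epsilon_t=\underbrace{\sum\Delta_t\mathbb E_t\tilde\epsilon_t}_{S_1}+\underbrace{\sum\Delta_t(\tilde\chi_t-\mathbb E_t\tilde\chi_t)}_{S_2}+\underbrace{\sum\Delta_t(\xi_t-\mathbb E_t\xi_t)}_{S_3}.
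$$
Each of the next three estimates holds for all regular horizons with probability at least $1-\delta/4$.

*The bias.* Since $\mathbb E_t\epsilon_t=0$ and $(x-\tau)_+\le x^2/(4\tau)$,
$$
|\mathbb E_t\tilde\epsilon_t|\le\mathbb E_t(|\chi_t|-\tau_t)_+\le\frac{\sigma^2}{4\tau_t}=\gamma\sigma\sqrt{q_t/8}.
$$
The AM–GM inequality gives $|\Delta_t\mathbb E_t\tilde\epsilon_t|\le\gamma\big(\frac\kappa2\Delta_t^2+\frac{\sigma^2q_t}{16\kappa}\big)$. By (3.1) and Lemma 4.8(ii),
$$
S_1\le\gamma\bar{\mathcal R}(T)+\frac{\gamma\sigma^2\Gamma_T}{4\kappa}+\frac{\gamma\sigma^2L}{8\kappa}.
$$

*The excess part.* By Lemma 4.8(i), (A.4) and (3.1),
$$
\sum\Delta_t^2\big(o_t^2+\mathbb E_to_t^2\big)\le\frac{2\sigma^2}{\gamma^2\alpha}\big(\lambda B^2+2\bar{\mathcal R}(T)\big).
$$
Lemma C.2(ii), with $X_t=\Delta_t\tilde\chi_t$ and $\eta=\gamma^3\alpha/(2\sigma^2)$, gives
$$
S_2\le\gamma\bar{\mathcal R}(T)+\frac\gamma2\lambda B^2+\frac{2\sigma^2L}{\gamma^3\alpha}.
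$$

*The bounded part.* Apply Lemma C.2(iii) with $X_t=\Delta_t\xi_t$, $J=2KH^2$ and $h=2\gamma\kappa KH^2/\sigma^2$. Concavity gives $\log(1+2\gamma x)\ge2\gamma\log(1+x)$, so
$$
S_3\le\frac{\gamma\kappa}2\sum\Delta_t^2+\frac{2KH^2L}{\log(1+h)}\le\gamma\bar{\mathcal R}(T)+\frac{\Lambda_HL}\gamma .
$$

Add the three estimates. Since $\sigma^2/\kappa\le\Lambda_H$ and $\alpha\ge5\kappa/6$, the coefficient of $\Lambda_HL$ is at most $\gamma/8+2.4/\gamma^3+1/\gamma\le3/\gamma^3$. ∎

### A.6 Proof of Lemma 4.10

On a regular round, (A.4) and $\alpha v_t\le q_t$ give
$$
v_t\tilde\epsilon_t^2\le2v_t\xi_t^2+2v_to_t^2\le J:=8\bar vK^2H^2+\frac{\sigma^2}{\gamma^2\alpha},\qquad\mathbb E_t[v_t\tilde\epsilon_t^2]\le\sigma^2v_t .
$$
By Lemma C.2(i) and (A.1), with probability at least $1-\delta/4$, every regular horizon satisfies
$$
\sum v_t\tilde\epsilon_t^2\le\frac{\sigma^2\Gamma_T}{(1-\gamma)^2\kappa}+\frac{JL}\gamma .
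$$
Finally, for $\gamma\le1/6$,
$$
\frac J{2\gamma(1-\gamma)}\le\frac{4.8\,\bar vK^2H^2}\gamma+\frac{0.72\,\sigma^2}{\gamma^3\kappa}\le\frac{\Lambda_H+\bar vK^2H^2}{\gamma^3}.\qquad∎
$$

## Appendix B: Proofs from Section 6

*The confidence set.* The rescaled data satisfy the assumptions of Section 4.3 with $\sigma=B=1$ and $A=\sqrt T/\kappa$. Since $\kappa\lambda\ge1$, we have $\Gamma_t\le\Gamma$ for $t\le T$. We work on the event on which (4.2) holds, and show by induction that every round $t\le T$ is regular and $\Phi_t\le\beta^2$.

Initially $\Phi_0\le\lambda\le\beta^2$. Suppose the claim holds before round $t$. Put
$$
p_t=\|x_t\|_{V_{t-1}^{-1}}^2=n_t^2/\bar\sigma_t^2\le\bar v .
$$
Then $v_t\le p_t\le\bar v$ and $|\Delta_t|\le\sqrt{p_t\Phi_{t-1}}\le H$, so round $t$ is regular.

By (4.1), $\Lambda_H+\bar vK^2H^2\le1/\kappa+KH^2$. Also $KH^2L=\lambda$. Hence (4.2) gives
$$
\Phi_t\le\frac{11\Gamma}{3\kappa}+\frac73\lambda+3456\Big(\frac L\kappa+\lambda\Big)\le7000\lambda=\beta^2 .
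$$

*The regret.* Optimism gives $(\mathbf a_t^*-\mathbf a_t)^\top\mu^*\le2\beta n_t$, so round $t$ costs at most $2K\min\{1,\beta n_t\}$. The Sherman–Morrison formula gives $v_t=p_t/(1+\alpha p_t)\ge p_t/2$. By (A.1), $\sum p_t\le3\Gamma/\kappa$.

Rounds with $\bar\sigma_t=n_t/\sqrt{\bar v}$ have $p_t=\bar v$. There are at most $3\Gamma/(\kappa\bar v)$ of them, and together they cost $O(K^2\Gamma L/\kappa)$.

Every other round has $\bar\sigma_t^2\le\sigma_t^2+\kappa^2/T$. Since $n_t=\bar\sigma_t\sqrt{p_t}$, Cauchy–Schwarz bounds their total cost by
$$
2K\beta\sqrt{\frac{3\Gamma}\kappa\Big(\kappa^2+\sum\sigma_t^2\Big)}=O\Big(\frac K\kappa\sqrt{\Gamma(\Gamma+L)\sum\sigma_t^2}+K\sqrt{\Gamma(\Gamma+L)}\Big).
$$
The last term is $O(K\Gamma L)$, because $\Gamma\ge\log2$ and $L\ge1$. This proves Theorem 6.1. ∎

## Appendix C: Auxiliary Lemmas

In this appendix $(X_t)$ is an adapted sequence. Both lemmas are standard. Part (ii) of the second is of the type studied by Bercu and Touati (2008), and part (iii) is a form of Bennett's inequality.

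**Lemma C.1.** Suppose $c_t$ is predictable and $\mathbb E_te^{X_t}\le e^{c_t}$. With probability at least $1-\delta$, for all $T$,
$$
\sum X_t\le\sum c_t+\log(1/\delta).
$$

*Proof.* The process $\exp\sum(X_t-c_t)$ is a nonnegative supermartingale starting at one. By Ville's inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. ∎

**Lemma C.2.** Fix constants $J,\eta,h>0$ and $\gamma\in(0,1)$, and suppose $\mathbb E_tX_t^2<\infty$. Each statement holds for all $T$ with probability at least $1-\delta$.

(i) If $0\le X_t\le J$, then $\sum X_t\le\frac1{1-\gamma}\sum\mathbb E_tX_t+\frac J\gamma\log\frac1\delta$.

(ii) $\sum(X_t-\mathbb E_tX_t)\le\frac\eta2\sum(X_t^2+\mathbb E_tX_t^2)+\frac1\eta\log\frac1\delta$.

(iii) If $X_t\le J$, then $\sum(X_t-\mathbb E_tX_t)\le\frac h{2J}\sum\mathbb E_tX_t^2+\frac{J\log(1/\delta)}{\log(1+h)}$.

*Proof.* In each case we take conditional expectations of a scalar inequality, use $1+y\le e^y$, and apply Lemma C.1.

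For (i), use $e^x\le1+x/(1-\gamma)$ on $[0,\gamma]$, with $x=\gamma X_t/J$.

For (ii), use $e^{x-x^2/2}\le1+x+x^2/2$, with $x=\eta X_t$. For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$. For $x\le0$ it follows from $e^x\le1+x+x^2/2$.

For (iii), put $u=\log(1+h)$ and $x=uX_t/J\le u$. The function $\psi(x)=(e^x-1-x)/x^2$ is increasing, so $e^x\le1+x+\psi(u)x^2$. Comparing power series gives $u\psi(u)\le(e^u-1)/2=h/2$. ∎
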